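# Dynamic Quantized Consensus under Denial-of-Service Attacks: How the Number of Quantization Levels Grows with the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many levels a uniform zooming quantizer needs to avoid overflow when $N$ identical linear agents seek consensus under Denial-of-Service (DoS) attacks. For a fixed design, the known sufficient number grows like $\sqrt N$. We consider a fixed stabilizing design, an invertible system matrix that is not Schur stable, and unweighted graphs of bounded degree. In leaderless consensus, the number must grow at least as a power of $N$. On near-Ramanujan graphs, such as random regular graphs, $N^{\alpha+o(1)}$ levels suffice, where $\alpha<1/2$ is determined by closed-loop stability at *complex* values of the Laplacian eigenvalue. This exponent is exact if the initial states span a slowly growing number of quantization cells. For first-order agents with a non-overshooting gain, it is exact without that condition and can be arbitrarily close to $1/2$. In leader-follower consensus, the dependence on $N$ disappears on graphs of subexponential growth with a uniform stability margin.

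## I. Introduction

Multi-agent systems often coordinate over digital channels that carry few bits and can be jammed. Jamming is commonly described by bounds on the frequency and duration of DoS attacks [2]. Limited data rates are commonly handled by a uniform quantizer whose scale shrinks as the agents approach agreement [3], [4]. Feng and Ishii [1] combined the two settings. Their quantizer zooms in after a successful transmission and zooms out after a failed one, and they give a number of levels that rules out overflow.

That number is proportional to $\sqrt N$, even if each agent has only three neighbors. The factor enters the proof through a conversion between the Euclidean and maximum norms, so it looks like an artifact. The eight-agent example in [1] supports this impression: the theorem asks for 10222 levels, while the simulation uses 13. We therefore ask: *does an agent with a fixed number of neighbors really need more levels in a larger network, and if so, how many?*

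Our contributions are as follows. They concern unweighted graphs of bounded degree and an invertible system matrix with spectral radius at least one.

- For every fixed stabilizing leaderless design, the number of levels grows at least as a power of $N$. We also bound it in terms of the maximum norm of the Laplacian resolvent (Theorem 1).
- On near-Ramanujan graphs, we replace $\sqrt N$ by $N^{\alpha+o(1)}$ with $\alpha<1/2$. The exponent is exact when the initial states span a slowly growing number of cells (Theorem 2).
- For first-order agents with a non-overshooting gain, the exponent is exact for every initial scale allowed in [1] (Theorem 3). Hence no smaller power can replace $\sqrt N$ for all designs. For first-order agents whose input is zero during attacks, we find the least $\alpha$ compatible with a given DoS level (Corollary 1).
- For integrators on expanders that hold their scale and apply zero input during attacks, we allow the gain to depend on $N$. We then determine the best zooming-in rate of a three-level quantizer up to $\log\log N$ factors (Theorem 4).
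- In leader-follower consensus with a uniform stability margin, a bounded number of levels suffices on graphs of subexponential growth (Theorem 5).

The closest results are the following. The quantizer ranges in [1], [3], [4] are sufficient conditions. So is the range in [6], which tightens the zooming-out factor. Ran et al. [5] point out that the bound of [1] diverges with $N$. As in [3], they obtain three levels for integrator-type dynamics, at the price of a zooming-in factor $1-O(N^{-1/2})$. Theorem 4 improves this to $1-(\log N)^{-1+o(1)}$ on expanders. Scalability of zooming is also raised in [7], and [8] shows that accuracy requires a growing number of bits in an algorithm without zooming. We know of no earlier lower bound that grows with $N$ for the schemes in [1], [3]–[6]. Our lower bounds apply to the architecture of Section III-A, not to arbitrary coding schemes.

Several tools come from elsewhere. Consensus regions are from [9], and the link between resolvents and transient growth is the theme of [10]. The ellipses below are the $\ell^p$ spectra of the regular tree [11]. Lemma 2 uses the non-backtracking walk method of Lubetzky and Peres [12], who proved that Ramanujan graphs are extremal for mixing. Alt, Ducatez and Knowles [13] showed that the maximum norm of the resolvent is large on graphs containing a large regular tree ball. Lemma 3 needs no such ball, and starts from a radial test function as in [14]. Summing rounding errors in the maximum norm goes back at least to [15], and the role of subexponential growth parallels [16].

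Section II sets up the framework. Sections III and IV treat the leaderless and leader-follower problems, Section V evaluates examples, and Section VI concludes. The lemmas are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the *maximum* norm and its induced norm, $\|\cdot\|_2$ for the Euclidean ones, and $\rho(\cdot)$ for the spectral radius. On stacked vectors, an $N\times N$ matrix $X$ acts as $X\otimes I$, and a matrix $Y$ with $n$ columns acts as $I_N\otimes Y$. Positive constants $c,C$ may depend on the design, the DoS parameters, the degree bound and quantities declared fixed. They never depend on the graph.

## II. Framework: Multi-agent Systems and DoS

### A. Communication graph

The graph $\mathcal G$ is undirected, connected and unweighted, with $N\ge2$ vertices and degrees at most a fixed $d\ge3$. Put $q=d-1$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le 2d$, and $2\le\|L\|\le2d$. Let
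$$\mathcal I=[d-2\sqrt q,\ d+2\sqrt q].$$
A family of $d$-regular graphs with $N\to\infty$ is *near-Ramanujan* if $\lambda_2,\dots,\lambda_N$ lie within $o(1)$ of $\mathcal I$. Random $d$-regular graphs have this property with probability tending to one [17].

### B. System description

Writing $k$ for the sampling instant $k\Delta$, agent $i$ obeys
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i(k)\in\mathbb R^n,\qquad \|x_i(0)\|\le C_{x_0}. \tag{1}$$
Throughout, $A$ is invertible, as for any sampled continuous-time plant, and $\rho(A)\ge1$. Transmissions are attempted at $k=1,2,\dots$ and are acknowledged.

**Uniform quantizer.** The map $Q$ rounds each entry to the nearest even integer, with ties away from zero. This normalizes the step parameter of [1] to $\sigma=1$, which loses nothing because $\sigma$ can be absorbed in the scale below. The quantizer with $2R+1$ levels clips the output of $Q$ to $[-2R,2R]$. It *overflows* when the clipping is active.

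### C. Time-constrained DoS

An attack is a sequence of time intervals during which all transmissions fail.

**Assumption 1** (DoS frequency). At most $\eta+(t_2-t_1)/\tau_D$ attack intervals begin in any interval $[t_1,t_2]$.

**Assumption 2** (DoS duration). The attacked part of $[t_1,t_2]$ has length at most $\kappa+(t_2-t_1)/T$.

We suppose that $1/T+\Delta/\tau_D<1$. By [1, Lemmas 1 and 2], at most a constant number $M$ of consecutive attempts fail, and at most $(1/T+\Delta/\tau_D)k+O(1)$ of the first $k$ attempts fail.

Let $s_0<s_1<\cdots$ be the successful instants, with gaps $m_r=s_{r+1}-s_r\le M+1$. Let $\mathcal W_r$ be the set of *words* $w=(m_0,\dots,m_{r-1})$ that admissible attacks produce. Deleting the attack intervals before a successful instant and shifting time preserves both assumptions. Hence every consecutive part of a word is a word, and every word can be produced with $s_0=1$.

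The worst-case fraction $\nu$ of lost samples is defined by
$$\frac1{1-\nu}=\lim_{r\to\infty}\frac1r\max_{w\in\mathcal W_r}(m_0+\dots+m_{r-1}). \tag{2}$$
The limit exists by subadditivity, and $\nu\le1/T+\Delta/\tau_D$.

## III. Quantization Levels for Leaderless Consensus under DoS

### A. Control architecture

We use the scheme of [1]. A *design* consists of a gain $K$ and factors $0<\gamma_1<1$ and $\gamma_2>0$. Starting from $\hat x_i(0)=0$ and $\theta(0)=\theta_0$, the quantizer input is
$$y_i(k)=\frac{x_i(k)-A\hat x_i(k-1)}{\theta(k-1)},$$
and the updates are
$$\begin{array}{lll}
\text{success:}&\hat x_i(k)=A\hat x_i(k-1)+\theta(k-1)Q(y_i(k)),&\theta(k)=\gamma_1\theta(k-1),\\
\text{failure:}&\hat x_i(k)=A\hat x_i(k-1),&\theta(k)=\gamma_2\theta(k-1).
\end{array}$$
The control is $u(k)=-(L\otimes K)\hat x(k)$, which we call the *predictive input*. We also cover the *zero input*, which sets $u(k)=0$ at failed instants, as is done for the coupling term in [5].

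Run this loop without clipping, and define
$$\Lambda=\sup\|y(k)\|,\qquad \omega=C_{x_0}/\theta_0.$$
The supremum is over times, initial states and admissible attacks. A quantizer with $2R+1>\Lambda$ never overflows, while one with $2R+1<\Lambda$ overflows on some trajectory. Thus $\Lambda$ is the required number of levels, up to rounding.

The initial states span about $\omega$ quantization cells, and the rule for $\theta_0$ in [1] reads $\omega\le1/\gamma_1$. Constants do not depend on $\omega$ unless it is declared fixed. We always have $\Lambda\ge1$. Otherwise all symbols would vanish, and without attack $y(k)=A^kx(0)/(\gamma_1^{k-1}\theta_0)$ would be unbounded for some $x(0)$.

### B. Dynamics of the multi-agent systems

Let $z_r=x(s_r)/\theta(s_r)$, $\hat z_r=\hat x(s_r)/\theta(s_r)$ and $\xi_r=z_r-\hat z_r$, so that $\|\xi_r\|\le1/\gamma_1$. Define
$$A_m=\frac{A^m}{\gamma_1\gamma_2^{m-1}},\qquad D_m=\frac{\sum_{j=0}^{m-1}A^{m-1-j}BKA^j}{\gamma_1\gamma_2^{m-1}},\qquad J_m(\lambda)=A_m-\lambda D_m.$$
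For the zero input, only the term $j=0$ is kept in $D_m$. Write $J_m(L)=I_N\otimes A_m-L\otimes D_m$. Since $\hat x(s_r+j)=A^j\hat x(s_r)$ for $j<m_r$, we obtain
$$z_{r+1}=A_{m_r}z_r-D_{m_r}L\hat z_r=J_{m_r}(L)z_r+D_{m_r}L\xi_r, \tag{3}$$
$$y(s_r+m)=\gamma_1(A_m\xi_r-D_mL\hat z_r),\qquad 1\le m\le m_r, \tag{4}$$
$$\hat z_{r+1}=A_{m_r}\hat z_r+Q(y(s_{r+1}))/\gamma_1. \tag{5}$$
No input acts before $s_0$, so $\|z_0\|\le C\omega$. Conversely, if $s_0=1$, then $z_0=Ax(0)/(\gamma_1\theta_0)$ can be any real vector with $\|z_0\|\le c_A\omega$, where $c_A=1/(\gamma_1\|A^{-1}\|)$.

For $w\in\mathcal W_r$, put $J_w=J_{m_{r-1}}\cdots J_{m_0}$ and $H_r=\max_{w\in\mathcal W_r}\|LJ_w(L)\|$. Iterating (3) gives
$$\|Lz_r-LJ_w(L)z_0\|\le C\sum_{j<r}H_j. \tag{6}$$

For **complex** $\lambda$, define
$$g_r(\lambda)=\max_{w\in\mathcal W_r}\|J_w(\lambda)\|,\qquad g(\lambda)=\lim_{r\to\infty}g_r(\lambda)^{1/r},\qquad \mathcal S=\{\lambda\in\mathbb C:g(\lambda)<1\}.$$
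The sequence $g_r$ is submultiplicative. The functions $g_r^{1/r}$ are continuous and subharmonic, and they decrease to $g$ along powers of two. Therefore $g$ is subharmonic and $\mathcal S$ is open.

A compact subset of $\mathcal S$ lies in one of the increasing open sets $\{g_{2^j}<1\}$. On such a subset, it follows that
$$g_r(\lambda)\le C\tau^r\quad\text{for some }\tau<1. \tag{7}$$
The attack-free word gives $g(\lambda)\ge\rho(A-\lambda BK)/\gamma_1$, so $g>1$ near $\lambda=0$.

We call the design *stabilizing* for $\mathcal G$ if $\lambda_2,\dots,\lambda_N\in\mathcal S$. The design rule of [1, Lemma 3] is sufficient for this.

**Lemma 1.** Suppose that $\mathcal S\neq\emptyset$, and let $Z=\sup\|Lz_r\|$ over all $r$ and all trajectories. Then $Z\le C\Lambda$ and $\Lambda\le C(1+\omega+Z)$.

In particular, finite $\Lambda$ yields consensus whenever $\theta(k)\to0$. By (2), this holds if
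$$\gamma_1^{1-\nu}\gamma_2^{\nu}<1. \tag{8}$$

### C. Overflow and the Laplacian resolvent

Let $\Gamma(\lambda)=\|(L-\lambda I)^{-1}\|$.

**Theorem 1.** Fix a design, and let it be stabilizing for $\mathcal G$.

**i)** Fix a smooth Jordan curve $\mathcal C\subset\mathcal S$. If it encloses $\lambda_2,\dots,\lambda_N$, then $\Lambda\le C(1+\omega)\max_{\mathcal C}\Gamma$.

**ii)** Fix $\varepsilon>0$. There is a constant $\omega_0$ such that, for $\omega\ge\omega_0$,
$$\Lambda\ge c\,\omega\,\Gamma(\lambda)\quad\text{whenever }|\lambda|\ge\varepsilon\text{ and }g(\lambda)\ge1+2\varepsilon.$$

**iii)** For every $\omega>0$,
$$\Lambda\ge c\,\omega\,(\rho(A)/\gamma_1)^{\operatorname{diam}(\mathcal G)/2}.$$
Since $N\le3q^{\operatorname{diam}(\mathcal G)}$, this grows at least as a positive power of $N$ when $\omega$ is fixed.

*Proof.* **i)** By the spectral theorem and Cauchy's formula,
$$LJ_w(L)=\frac1{2\pi \mathrm i}\oint_{\mathcal C}\lambda(\lambda I-L)^{-1}\otimes J_w(\lambda)\,d\lambda.$$
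Both sides vanish on the kernel of $L$. By (7), $H_r\le C\tau^r\max_{\mathcal C}\Gamma$. Lemma 1, (6) and $H_0\ge2$ give
$$\Lambda\le C(1+\omega)\sum_{r\ge0}H_r, \tag{9}$$
and the claim follows.

**ii)** The design is stabilizing, so $H_r\to0$. Hence $\bar H=\max_r(1+\varepsilon)^{-r}H_r$ is attained at some $r$. For this $r$, we have $H_j\le(1+\varepsilon)^{j-r}H_r$, and so $\sum_{j<r}H_j\le H_r/\varepsilon$.

Let the attacker produce a word attaining $H_r$, with $s_0=1$. Choose $z_0$ with $\|z_0\|=c_A\omega$ and $\|LJ_w(L)z_0\|=c_A\omega H_r$. Whatever the rounding errors are, (6) gives $Z\ge(c_A\omega-C/\varepsilon)H_r$. For $\omega\ge\omega_0$, Lemma 1 then yields $\Lambda\ge c\omega\bar H$.

It remains to show that $\bar H\ge c\Gamma(\lambda)$. Put $\delta=1/\Gamma(\lambda)$. If $\delta>\varepsilon/2$, the claim follows from $\bar H\ge2$. Otherwise, take $f\in\mathbb C^N$ with $\|f\|=1$ and $\|(L-\lambda I)f\|=\delta$. Then $\|Lf\|\ge\varepsilon/2$. For every $\zeta\in\mathbb C^n$,
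$$f\otimes J_m(\lambda)\zeta=J_m(L)(f\otimes\zeta)+(L-\lambda I)f\otimes D_m\zeta.$$
Iterate this identity along a word, apply $L$, and maximize over words and unit vectors $\zeta$. For every $r$, this gives
$$\frac\varepsilon2\,g_r(\lambda)\le\bar H(1+\varepsilon)^r+C\delta\bar H\sum_{j<r}(1+\varepsilon)^{r-1-j}g_j(\lambda).$$
The discrete Gronwall inequality implies $g(\lambda)\le1+\varepsilon+2C\delta\bar H/\varepsilon$. Since $g(\lambda)\ge1+2\varepsilon$, we conclude that $\delta\bar H\ge\varepsilon^2/(2C)$.

**iii)** Let $\ell A=\mu\ell$ with $\ell\ne0$ and $|\mu|=\rho(A)$. Choose a real $\zeta$ with $\|\zeta\|=c_A\omega$ and $|\ell\zeta|\ge c\omega$. Take vertices $o,o'$ at maximal distance, and let $h=\lfloor(\operatorname{diam}(\mathcal G)-1)/2\rfloor$. Without attack, start from $z_0$ equal to $\zeta$ on the ball of radius $h$ around $o$ and to zero elsewhere.

An agent whose neighbors all share its estimate applies no input. By induction, at step $r\le h$ the agents within distance $h-r$ of $o$ share the state $A_1^r\zeta$ and a common estimate. Those within distance $h-r$ of $o'$ have zero state and estimate. Thus $\chi_r=\ell(z_{r,o}-z_{r,o'})$ satisfies $\chi_h=(\mu/\gamma_1)^h\ell\zeta$.

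By (3) and (4), $|\chi_{r+1}-(\mu/\gamma_1)\chi_r|\le C\Lambda$. We may assume $\Lambda<\infty$. Then $\chi_r$ is bounded, by Lemma 1 and connectivity. As $|\mu|>\gamma_1$, solving the recursion backward gives $|\chi_h|\le C\Lambda$. ∎

### D. The exponent on near-Ramanujan graphs

For $\lambda\notin\mathcal I$, let $t(\lambda)$ be the solution of $d-\lambda=t+q/t$ with $|t|<\sqrt q$, and put
$$\beta(\lambda)=\log_q|t(\lambda)|.$$
Set $\beta=1/2$ on $\mathcal I$. Then $\beta$ is continuous, is harmonic outside $\mathcal I$, and tends to $-\infty$ at infinity. For $b<1/2$, the level set $\{\beta=b\}$ is the ellipse centered at $d$ with semi-axes $q^{1-b}\pm q^b$. The ellipse $\{\beta=0\}$ passes through the origin. Let $\mathcal R=\{0<\beta<1/2\}$.

Three lemmas describe the resolvent on this ring.

**Lemma 2.** On a near-Ramanujan family, $\Gamma(\lambda)\le N^{\beta(\lambda)+o(1)}$, uniformly on compact subsets of $\mathcal R$.

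**Lemma 3.** Fix $0<\lambda<\lambda'\le d-2\sqrt q$. Every graph with degrees at most $d$ and $\lambda_2\ge\lambda'$ satisfies $\Gamma(\lambda)\ge cN^{\beta(\lambda)}$.

**Lemma 4.** Let $X_N$ be holomorphic vector- or matrix-valued functions on a connected open set $\Omega\subset\mathcal R$. Suppose that $\|X_N\|\le N^{\beta+o(1)}$ locally uniformly, and that $\|X_N(\lambda_0)\|\ge N^{\beta(\lambda_0)-o(1)}$ at one point $\lambda_0\in\Omega$. Then, for every compact $\mathcal K\subset\Omega$ of positive area,
$$\max_{\mathcal K}\|X_N\|\ge N^{\min_{\mathcal K}\beta-o(1)}.$$

We can now state the main result.

**Theorem 2.** Fix a design with $\mathcal I\subset\mathcal S$, and define
$$\alpha=\max\{\beta(\lambda):\lambda\in\mathbb C\setminus\mathcal S\}. \tag{10}$$
Then $0<\alpha<1/2$, and the following hold on every near-Ramanujan family.

**i)** $\Lambda\le(1+\omega)N^{\alpha+o(1)}$.

**ii)** For each $b<\alpha$, there is a constant $\omega_0$ such that $\Lambda\ge\omega N^b$ for all $\omega\ge\omega_0$ and all large $N$.

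In particular, $\Lambda=N^{\alpha+o(1)}$ if $\omega\to\infty$ and $\omega=N^{o(1)}$.

*Proof.* The complement of $\mathcal S$ is closed, misses $\mathcal I$, and contains all small $\lambda>0$. So the maximum exists and lies in $(0,1/2)$.

**i)** For $\alpha<b<1/2$, the ellipse $\{\beta=b\}$ lies in $\mathcal S$ and encloses $\lambda_2,\dots,\lambda_N$ for large $N$. Apply Theorem 1 i) and Lemma 2, and let $b\downarrow\alpha$.

**ii)** Take $\max\{b,0\}<b'<\alpha$. The connected open set $\{\beta>b'\}$ contains $\mathcal I$, where $g<1$. It also contains a point where $g\ge1$. By the maximum principle, it contains a point $\lambda_*$ with $g(\lambda_*)>1$.

Take a closed disc centered at $\lambda_*$ inside $\{b'<\beta<1/2\}$. Choose $\varepsilon>0$ such that $1+2\varepsilon<g(\lambda_*)$ and $|\lambda|\ge\varepsilon$ on the disc. The part $\mathcal K$ of the disc where $g\ge1+2\varepsilon$ is compact. It has positive area by the sub-mean-value inequality.

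Choose a ring $\{b_1<\beta<b_2\}$ containing the disc, with $0<b_1<b_2<1/2$. For large $N$, the resolvent of $L$ is holomorphic on this ring. Lemma 2 bounds it from above, and Lemma 3 gives the matching lower bound at a real point of the ring. Lemma 4 therefore yields $\max_{\mathcal K}\Gamma\ge N^{b'-o(1)}$. Theorem 1 ii) completes the proof. ∎

**Remark 1.** The matrix $L$ is symmetric, so whether a design is stabilizing depends only on real points of $\mathcal S$. The number of levels depends instead on the largest ellipse of the family that fits in $\mathcal S$. Section V gives an example in which the ellipse touches the boundary only at non-real points.

### E. Arbitrary initial scales and the trade-off with DoS

Theorem 2 ii) requires a large $\omega$. We can remove this requirement for unstable modes that continue analytically from $\lambda=0$, where rounding errors have no effect.

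Call $\lambda_*\in\mathcal R$ *accessible* if there are an open set $\Omega\ni0$, a sequence $(m_r)_{r\ge0}$ whose initial segments are words, and row vectors $\ell_r(\lambda)$ holomorphic on $\Omega$, such that:

- $\ell_{r+1}J_{m_r}=\ell_r$, $\ell_0(0)\neq0$, and $\sum_r\|\ell_r\|$ converges locally uniformly on $\Omega$;
- $\lambda_*$ and all small $\lambda>0$ lie in one component of $\Omega\cap\mathcal R$.

For instance, suppose that on $\Omega$ the matrix $A-\lambda BK$ has a holomorphic eigenvalue $\mu$ with $|\mu|>\gamma_1$ and a holomorphic nonvanishing left eigenvector $\ell$. Then the first condition holds with $m_r=1$ and $\ell_r=(\gamma_1/\mu)^r\ell$.

**Lemma 5.** In the setting of Theorem 2, let $\lambda_*$ be accessible. Then $\Lambda\ge N^{\beta(\lambda_*)-o(1)}$ for every fixed $\omega>0$.

Now consider *first-order agents*, meaning $n=1$, $A=a\ge1$ and $B=1$. We call a gain $K>0$ *non-overshooting* if $J_m(d)\ge0$ for all $m\le M+1$. This means $Kd\le a/(M+1)$ for the predictive input and $Kd\le a$ for the zero input.

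**Theorem 3.** Consider first-order agents and a fixed design with a non-overshooting gain and $\mathcal I\subset\mathcal S$.

**i)** On every near-Ramanujan family, $\Lambda=N^{\alpha+o(1)}$, uniformly over $0<\omega\le1/\gamma_1$.

**ii)** Fix $b<\alpha$. There is a constant $\omega_0$ such that $\Lambda\ge c\,\omega N^b$ for $\omega\ge\omega_0$ on *every* graph with degrees at most $d$ for which the design is stabilizing.

**iii)** If $\gamma_2\ge a$, then
$$q^\alpha+q^{1-\alpha}=d-\frac{a-\gamma_1}{K}. \tag{11}$$

*Proof.* On $[0,d)$, the finitely many functions $J_m$ are positive, continuous and strictly decreasing. Hence so is $g$. Thus $g(\lambda_c)=1$ at a unique $\lambda_c\in(0,d-2\sqrt q)$. If $\beta(\lambda)=b>\beta(\lambda_c)$, then
$$|J_m(\lambda)|\le J_m(d)+|d-\lambda|D_m\le J_m(d-q^b-q^{1-b}).$$
As $d-q^b-q^{1-b}>\lambda_c$, this gives $g(\lambda)<1$. Therefore $\alpha=\beta(\lambda_c)$.

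**i)** We first show that each $\lambda_*\in(0,\lambda_c)$ is accessible. Take $\lambda'\in(\lambda_*,\lambda_c)$ and $1<g'<g(\lambda')$. We claim that some sequence $(m_r)$, whose initial segments are words, satisfies
$$\prod_{j<r}J_{m_j}(\lambda')\ge(g')^r\quad\text{for all }r.$$
Otherwise, by König's lemma, every sufficiently long word would have a nonempty prefix of bounded length violating this inequality. Removing such prefixes repeatedly would give $g_r(\lambda')\le C(g')^r$, a contradiction.

On $\Omega=\{\operatorname{Re}\lambda<\lambda'\}$, we have $|J_m(\lambda)|\ge J_m(\lambda')$. Hence $\ell_r=1/\prod_{j<r}J_{m_j}$ has the required properties. Letting $\lambda_*\uparrow\lambda_c$ in Lemma 5 gives $\Lambda\ge N^{\alpha-o(1)}$ for $\omega=1$.

For uniformity, we show that every design for first-order agents satisfies
$$\Lambda(\omega)\ge\Lambda(1)\quad\text{for all }\omega>0. \tag{12}$$
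Choose $j$ with $\omega(a/\gamma_1)^j\ge1$. Given $x^*$ with $\|x^*\|\le\gamma_1^j\theta_0$, start from the admissible state $a^{-j}x^*$ and postpone all attacks by $j$ steps. Then $\|y(k)\|<1$ for $k\le j$, so all symbols vanish. At time $j$, the state is $x^*$, the estimate is zero and the scale is $\gamma_1^j\theta_0$. This reproduces an arbitrary initial condition with $\omega=1$ and proves (12). The upper bound is Theorem 2 i).

**ii)** A stabilizing design forces $\lambda_2>\lambda_c$. Apply Theorem 1 ii) and Lemma 3 at a point $\lambda\in(0,\lambda_c)$ with $\beta(\lambda)>b$.

**iii)** If $\gamma_2\ge a$, then $0<J_m\le J_1$ on $[0,d)$. So $g(\lambda)=(a-K\lambda)/\gamma_1$ there, and $\lambda_c=(a-\gamma_1)/K$. ∎

**Remark 2.** Fix a non-overshooting gain with $a-K(d-2\sqrt q)<1$, which is possible for $a$ close to one. As $\gamma_1$ decreases to this value, (11) gives $\alpha\uparrow1/2$. For large $\gamma_2$ and $N$, these designs satisfy the conditions of [1, Lemma 3]. Hence no power $N^b$ with $b<1/2$ can replace $\sqrt N$ in [1, Theorem 1] for all designs.

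**Corollary 1.** Consider first-order agents with the zero input. A design satisfying (8) and $\mathcal I\subset\mathcal S$ exists if and only if $a^{1/(1-\nu)}<d/(2\sqrt q)$. In that case, the infimum of $\alpha$ over all such designs is the solution $\alpha_\nu\in[0,1/2)$ of
$$q^{\alpha_\nu}+q^{1-\alpha_\nu}=d\,a^{-1/(1-\nu)}. \tag{13}$$
It is approached by designs to which Theorem 3 applies.

*Proof.* Here $J_m(\lambda)=(a/\gamma_2)^{m-1}(a-K\lambda)/\gamma_1$. By (2) and (8),
$$g(\lambda)=\max\{1,a/\gamma_2\}^{\nu/(1-\nu)}\frac{|a-K\lambda|}{\gamma_1}\ge a^{\nu/(1-\nu)}|a-K\lambda|.$$
Let $\varsigma=d\,a^{-1/(1-\nu)}\le d$. The identity
$$(d+\varsigma)\big(a-K(d-\varsigma)\big)-(d-\varsigma)\big(a-K(d+\varsigma)\big)=2a\varsigma$$
shows that $|a-K\lambda|\ge a\varsigma/d$ at one of the points $\lambda=d\pm\varsigma$. At that point $g\ge1$. Hence $\varsigma>2\sqrt q$ and $\alpha\ge\alpha_\nu$.

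Conversely, take $K=a/d$ and $\gamma_2=a$. Then $\mathcal S$ is the open disc with center $d$ and radius $d\gamma_1/a$. This radius tends to $\varsigma$ as $\gamma_1\uparrow a^{-\nu/(1-\nu)}$. ∎

### F. Three-level quantizers for integrators

When $a=1$, the number of levels can be kept fixed by letting $\gamma_1\to1$ as $N$ grows [3], [5]. The next result shows how much speed this costs.

**Theorem 4.** Let $A=B=1$ and $\gamma_2=1$, with the zero input. Fix $\lambda'>0$, and let $\lambda_2\ge\lambda'$ and $N$ be large. The following hold with constants depending only on $d$ and $\lambda'$.

**i)** If $\omega\le1$, then some $K>0$ and $\gamma_1\le1-c/(\ln N\ln\ln N)$ give $\Lambda<3$.

**ii)** For any $K>0$ and $\omega>0$, the bound $\Lambda\le3$ forces $\gamma_1\ge1-C\ln\ln N/\ln N$.

*Proof.* **i)** Take $Kd\le1/2$ and put $W=I-KL$. By (3) and (4), the quantizer inputs after $s_0$ have the form $(I+KL)\xi_r-KLz_r$, where
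$$KLz_r=\gamma_1^{-r}KLW^rz_0+\sum_{j<r}\gamma_1^{-j-1}(KL)^2W^j\xi_{r-1-j}.$$
The matrix $P=I-L/d$ is stochastic, and $W^j=\sum_i b_iP^i$ with binomial$(j,Kd)$ weights $b_i$. These weights are unimodal, so
$$\|LW^j\|\le d\sum_i|b_i-b_{i-1}|=2d\max_ib_i\le C(1+Kj)^{-1/2}.$$
Splitting $j$ in halves gives $\|L^2W^j\|\le C/(1+Kj)$. By the spectral gap, both norms are also at most $C\sqrt Ne^{-K\lambda'j}$.

Put $j_0=\ln N/(K\lambda')$ and $\gamma_1=e^{-1/j_0}$. For $j\le j_0$, we have $\gamma_1^{-j}\le e$. For $j>j_0$ and $\ln N\ge4$, we have $\gamma_1^{-j}\sqrt Ne^{-K\lambda'j}\le e^{-K\lambda'j/4}$. Consequently,
$$\|KLz_r\|\le CK+C\sum_{j\le j_0}\frac{K^2}{1+Kj}\le CK\ln\ln N.$$
Choosing $K=c/\ln\ln N$ makes this at most $1/2$. Up to $s_0$, we have $\|y\|\le\omega\le1$. Hence $\Lambda\le(1+2Kd)/\gamma_1+1/2<3$ for large $N$.

**ii)** By (12), we may take $\omega=1$. Repeat the proof of Theorem 1 iii) with $\ell=1$ and $\zeta=1/\gamma_1$, so that $\chi_h=\gamma_1^{-h-1}$. By (4), $\|KL\hat z_r\|\le4/\gamma_1$. Thus $\chi_r$ is bounded and $|\gamma_1\chi_{r+1}-\chi_r|\le8/\gamma_1$.

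Solving backward gives $(1-\gamma_1)\gamma_1^{-h}\le8$. Since $\gamma_1^{-h}\ge e^{(1-\gamma_1)h}$, it follows that $1-\gamma_1\le\ln(8h)/h$. Finally, $h\ge c\ln N$. ∎

## IV. Quantization Levels for Leader-Follower Consensus under DoS

Add a leader $x_0(k+1)=Ax_0(k)$ with $\|x_0(0)\|\le C_{x_0}$ and the same encoder. Follower $i$ adds $Ka_{i0}(\hat x_0-\hat x_i)$ to its control law, where the $a_{i0}\in\{0,1\}$ are not all zero. Let $\widetilde L=L+\operatorname{diag}(a_{10},\dots,a_{N0})$, and let $\Lambda$ include the leader's quantizer. Write $\operatorname{vol}(r)$ for the largest size of a ball of radius $r$ in $\mathcal G$.

**Theorem 5.** Fix a design.

**i)** If the spectrum of $\widetilde L$ lies in a fixed compact subset of $\mathcal S$, then there is a constant $\tau<1$ such that
$$\Lambda\le C(1+\omega)\sum_{r\ge0}\tau^r\sqrt{\operatorname{vol}(r+1)}.$$
For fixed $\omega$, this is bounded independently of $N$ on any such family with $\operatorname{vol}(r)\le e^{o(r)}$ uniformly, for example subgraphs of a fixed lattice.

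**ii)** Suppose that all $a_{i0}=1$, that $\{1\}\cup(1+\mathcal I)\subset\mathcal S$, and that $\tilde\alpha=\max\{\beta(\lambda):1+\lambda\notin\mathcal S\}$ is positive. Then Theorem 2 i) and ii) hold on near-Ramanujan families with $\tilde\alpha$ in place of $\alpha$. The lower bound persists if the leader's state is sent without quantization.

*Proof.* Define $z_r,\hat z_r,\xi_r$ from $x_i-x_0$ and $\hat x_i-\hat x_0$. Then (3) and (6) hold with $\widetilde L$ in place of $L$ and with $\|\xi_r\|\le2/\gamma_1$. Each follower's quantizer input differs from (4) by the leader's, which is bounded by $C(1+\omega)$. Hence (9) remains valid.

**i)** For $w\in\mathcal W_r$, orthogonal diagonalization and (7) give $\|\widetilde LJ_w(\widetilde L)\|_2\le C\tau^r$. Each row of this matrix has at most $n\operatorname{vol}(r+1)$ nonzero entries. By the Cauchy–Schwarz inequality, $H_r\le C\tau^r\sqrt{\operatorname{vol}(r+1)}$. Now apply (9).

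**ii)** Here $\widetilde L=L+I$. Its eigenvalue $1$ has a spectral projection of norm one, and so contributes at most $C\tau^r$ to $H_r$. The other eigenvalues are handled as in Theorem 2 i), with the ellipses shifted by one.

For the lower bound, take $x_0(0)=0$. Then $\hat x_0=x_0=0$ at all times, whether or not the leader is quantized, and (3)–(5) hold exactly with $\widetilde L$. The proofs of Lemma 1, Theorem 1 ii) and Theorem 2 ii) apply to these trajectories after the same shift. ∎

It is suggested in [1] that a finer quantizer for the leader might lower the followers' data rate. In the setting of part ii), it cannot lower the exponent. A related bottleneck for tolerable DoS levels is described in [18].

## V. Numerical Example

The values below are computed from the formulas, not from simulations. We take near-Ramanujan graphs with $d=10$, so that $\mathcal I=[4,16]$, and use the zero input.

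**First-order agents.** For $a=1.1$, Corollary 1 allows DoS levels up to about $0.813$. Equation (13) gives the following exponents.

| $\nu$ | $0$ | $1/2$ | $2/3$ | $3/4$ | $4/5$ |
|---|---|---|---|---|---|
| $\alpha_\nu$ | 0.056 | 0.116 | 0.183 | 0.263 | 0.380 |

The exponent tends to $1/2$ as $\nu$ approaches the threshold.

**Oscillators.** Let
$$A=\begin{bmatrix}0.8&-0.6\\0.6&0.8\end{bmatrix},\qquad B=I,\qquad K=0.08I,\qquad\gamma_1=0.99,\qquad\gamma_2=1.$$
Then $\mathcal S$ is the intersection of the open discs with centers $10\pm7.5\mathrm i$ and radius $12.375$. The largest admissible ellipse touches its boundary at $10\pm4.875\mathrm i$, which gives $\alpha\approx0.162$. Restricting (10) to real $\lambda$ would give only $0.009$.

The points just above $10+4.875\mathrm i$ are accessible. To see this, take $\Omega=\{|\lambda-10+7.5\mathrm i|>12.375\}$ and $\mu=0.8-0.6\mathrm i-0.08\lambda$. Follow the upper half of an ellipse $\{\beta=b\}$ with small $b>0$, and then descend along $\operatorname{Re}\lambda=10$. By Lemma 5 and Theorem 2 i), $\Lambda=N^{\alpha+o(1)}$ for every fixed $\theta_0$.

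**Leader-follower consensus.** Let $A=B=1$, $K=0.1$, $\gamma_1=0.95$ and $\gamma_2=1$. Then $\mathcal S=\{|\lambda-10|<9.5\}$, and Theorem 5 ii) gives $\tilde\alpha\approx0.098$, although every follower hears the leader directly.

## VI. Conclusions

For the zooming scheme of [1] with a fixed stabilizing design, leaderless consensus on bounded-degree graphs needs a number of quantization levels that grows with the network. On near-Ramanujan graphs, the exponent (10) bounds this growth. It is exact for slowly growing $\omega$, and for all initial scales allowed in [1] when the agents are first-order with a non-overshooting gain. With a leader and a uniform stability margin, subexponential volume growth removes the dependence on $N$.

Two questions remain open. For general agents and small $\omega$, our lower bound reaches $\alpha$ only when accessible points approach the maximum in (10), and we do not know whether this restriction is needed. We also do not know whether Theorem 3 ii) holds for every $\omega$.

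## Appendix

### A. Proof of Lemma 1

Up to $s_0$, we have $\|y(k)\|\le C\omega$. Afterwards, (4) and $L\hat z_r=Lz_r-L\xi_r$ give $\|y(k)\|\le C(1+Z)$. This proves the second inequality.

For the first, let $v_r=L\hat z_r$ and fix $\lambda\in\mathcal S$. By (4) and $\Lambda\ge1$, we have $\|D_{m_r}v_r\|\le C\Lambda$. By (5),
$$v_{r+1}=J_{m_r}(\lambda)v_r+\big[\lambda D_{m_r}v_r+LQ(y(s_{r+1}))/\gamma_1\big].$$
Both the bracket and $v_0=LQ(y(s_0))/\gamma_1$ have norm at most $C\Lambda$. The matrices $J_m(\lambda)$ act on each agent separately, so (7) gives $\|v_r\|\le C\Lambda$. Hence $Z\le C\Lambda$. ∎

### B. Proof of Lemma 2

Let $A_{\mathcal G}=dI-L$. Define $U_0=I$, $U_1=A_{\mathcal G}$ and $U_{j+1}=A_{\mathcal G}U_j-qU_{j-1}$. The entries of $U_j$ count non-backtracking walks of lengths $j,j-2,\dots$ [19, Sec. 1.4]. They are therefore nonnegative, and $\|U_j\|=1+q+\dots+q^j\le2q^j$.

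On an eigenvector of $A_{\mathcal G}$ with eigenvalue $\mu$, the matrix $U_j$ acts as $\sum_{i=0}^j\mu_+^i\mu_-^{j-i}$, where $\mu_\pm$ are the roots of $X^2-\mu X+q$. For the nonconstant eigenvectors, $|\mu_\pm|\le q^{1/2+\epsilon_N}$ with $\epsilon_N\to0$. With $\Pi=I-\mathbf 1\mathbf 1^T/N$, it follows that
$$\|U_j\Pi\|\le\min\big\{4q^j,\ \sqrt N\,(j+1)\,q^{j(1/2+\epsilon_N)}\big\}.$$

Put $v=t(\lambda)/q$, so that $|v|=q^{\beta(\lambda)-1}$ and $I-vA_{\mathcal G}+qv^2I=v(L-\lambda I)$. For $\lambda$ in a compact subset of $\mathcal R$ and large $N$,
$$(L-\lambda I)^{-1}=-\lambda^{-1}(I-\Pi)+\sum_{j\ge0}v^{j+1}U_j\Pi.$$
Use the first bound on $\|U_j\Pi\|$ for $j\le\log_qN$ and the second for larger $j$. The two parts of the sum are $O(N^{\beta})$ and $O(N^{\beta+\epsilon_N}\ln N)$, respectively. ∎

### C. Proof of Lemma 3

We construct a vector $f$ that is large while $(L-\lambda I)f$ is bounded.

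Let $t=t(\lambda)\in(1,\sqrt q)$. Define $\phi_0=1$, $\phi_1=1-\lambda/d$ and $q\phi_{j+1}=(d-\lambda)\phi_j-\phi_{j-1}$. Then
$$\phi_j=c_1t^{-j}-(c_1-1)(t/q)^j,$$
where $c_1>1$ because $\phi_1>1/t$. Thus $t^{-j}\le\phi_j\le c_1t^{-j}$. The sequence is decreasing, since
$$q(\phi_j-\phi_{j+1})=(\phi_{j-1}-\phi_j)+\lambda\phi_j. \tag{14}$$

Fix a vertex $o$ and an integer $h\ge1$, and set $\psi_i=\phi_{\operatorname{dist}(o,i)}/\phi_h$. Every $i\ne o$ has at least one neighbor closer to $o$ and at most $q$ neighbors farther away. By (14), and by the choice of $\phi_1$ at $o$, we have $L\psi\le\lambda\psi$ entrywise.

Put $P=I-L/(2d)$, $p=1-\lambda/(2d)$ and $p'=1-\lambda'/(2d)<p$. The matrix $P$ is stochastic, and $P\psi\ge p\psi$. Let $\mathcal B$ be the ball of radius $h$ around $o$. With $(\cdot)^+$ denoting the entrywise positive part, define the order-preserving map
$$\mathcal T(f)=p^{-1}\big(Pf+2\cdot\mathbf 1_{\mathcal B}-\mathbf 1\big)^+.$$
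The vector $f^0=(\psi-\mathbf 1)^+$ is supported in $\mathcal B$, where $Pf^0+\mathbf 1\ge P\psi\ge pf^0$. Therefore $\mathcal T(f^0)\ge f^0$.

We have $|\mathcal B|\le Cq^h$. Since $t^2<q$, we also have
$$\|f^0\|_2^2\le C\sum_{j\le h}q^jt^{2(h-j)}\le Cq^h.$$
Choose $h$ maximal with $q^h\le c_0N$, where the constant $c_0$ is so small that $\|f^0\|_2\le\sqrt N$ and $2\sqrt{|\mathcal B|}\le(p-p')\sqrt N$.

Suppose that $\|f\|_2\le\sqrt N$. Then the mean $\bar f$ of $f$ is at most one, and the spectral gap gives
$$p\|\mathcal T(f)\|_2\le\|Pf-\bar f\mathbf 1\|_2+2\sqrt{|\mathcal B|}\le p'\sqrt N+(p-p')\sqrt N=p\sqrt N.$$
So the iterates of $f^0$ are increasing and bounded. They converge to a fixed point $f\ge f^0$.

Where $f_i>0$, we have $(pf-Pf)_i=\pm1$. Where $f_i=0$, we have $0\le(Pf)_i\le1$. Hence
$$\|(L-\lambda I)f\|=2d\,\|pf-Pf\|\le2d.$$
On the other hand, $f_o\ge t^h/c_1-1\ge cN^{\beta(\lambda)}$ for large $N$. The remaining values of $N$ are covered by $\Gamma(\lambda)\ge1/\lambda$. ∎

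### D. Proof of Lemma 4

We use the following compactness theorem [20, Thm. 4.1.9]. Let a sequence of subharmonic functions on a connected open set be locally uniformly bounded above. Then either it tends to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function that dominates the pointwise upper limit of that subsequence.

The functions $u_N=\log_N\|X_N\|-\beta$ are subharmonic, and the hypothesis at $\lambda_0$ excludes the first alternative for every subsequence. Any limit $u$ satisfies $u\le0$ and $u(\lambda_0)\ge0$. By the maximum principle, $u\equiv0$. Thus $u_N\to0$ in $L^1_{\rm loc}$. In particular, the average of $u_N$ over $\mathcal K$ tends to zero, which gives the claim. ∎

### E. Proof of Lemma 5

By Theorem 2 i), $\Lambda<\infty$ for large $N$. Fix a real $\zeta$ with $\|\zeta\|\le c_A\omega$ and $\ell_0(0)\zeta\ne0$. Consider the trajectory with $s_0=1$, gaps $(m_r)$ and $z_0=f\otimes\zeta$, where the real vector $f$ with $\|f\|=1$ is chosen below. Every finite part of this trajectory is admissible, so Lemma 1 bounds $Lz_r$ and $L\hat z_r$ by $C\Lambda$.

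Define holomorphic $\mathbb C^N$-valued functions on $\Omega$ by
$$V(\lambda)=\sum_{r\ge0}\ell_{r+1}(\lambda)D_{m_r}L\hat z_r,\qquad E(\lambda)=\sum_{r\ge0}\ell_{r+1}(\lambda)D_{m_r}\xi_r.$$
On compact subsets of $\Omega$, we have $\|V\|\le C\Lambda$ and $\|E\|\le C$, uniformly in $f$ and $N$.

Equation (3) can be written as
$$z_{r+1}=J_{m_r}(\lambda)z_r+D_{m_r}\big(\lambda\xi_r-(L-\lambda I)\hat z_r\big).$$
Apply $L\otimes\ell_{r+1}$ and sum over $r$. The terms in $z_r$ telescope, and $\ell_rLz_r\to0$. We obtain
$$V(\lambda)=(L-\lambda I)^{-1}L\,\big[(\ell_0(\lambda)\zeta)f+\lambda E(\lambda)\big]. \tag{15}$$

The rounding errors enter (15) multiplied by $\lambda$. We can therefore fix a small $\lambda_0>0$, independent of $f$ and $N$, such that $\ell_0(\lambda_0)\zeta\neq0$ and $\lambda_0\|E(\lambda_0)\|\le|\ell_0(\lambda_0)\zeta|/2$. Choose $f$ to attain the norm of the real matrix
$$(L-\lambda_0I)^{-1}L=I+\lambda_0(L-\lambda_0I)^{-1}.$$
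By (15) and Lemma 3, for large $N$,
$$\|V(\lambda_0)\|\ge c\big(\lambda_0\Gamma(\lambda_0)-1\big)\ge cN^{\beta(\lambda_0)}.$$
By (15) and Lemma 2, also $\|V\|\le N^{\beta+o(1)}$ locally uniformly on $\Omega\cap\mathcal R$.

Apply Lemma 4 on the component containing $\lambda_0$ and $\lambda_*$, with $\mathcal K$ a small closed disc around $\lambda_*$. This gives $C\Lambda\ge N^{\min_{\mathcal K}\beta-o(1)}$. Shrinking the disc proves the lemma. ∎
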